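\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\BK}{\mathbb{K}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ii}{\mathrm{i}}
\newcommand{\Cond}{\operatorname{Cond}_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Convergence and conditioning of parallel-in-time preconditioners
for the Sinc-Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

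\begin{document}
\maketitle

\begin{abstract}
The Sinc-Nystr\"om method couples all of its $m$ time points in one dense
system. For this system Liu and Wu proposed preconditioners $\CP(\omega)$,
$0<\omega\le1$, which are applied in parallel by diagonalizing an $m\times m$
matrix. For $\omega<1$ they bounded the preconditioned eigenvalues when the
constant coefficient matrix $K$ is diagonalizable with negative or imaginary
spectrum. They estimated the condition number of the diagonalization only for
$\omega=1$, by a quantity exponential in $\sqrt m$. We improve both results.
First, for $\omega<1$ and every $K$ with spectrum in the closed left
half-plane, the eigenvalues lie in the disc with diameter $[1,1/(1-\omega)]$.
If $K$ is dissipative, GMRES converges with the mesh-independent factor
$\omega/(2-\omega)$ and a prefactor linear in $m$, which a suitable initial
guess removes. Second, for $\omega=1$ the smallest condition number of an
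eigenvector matrix is of order $m$, from above and below, up to logarithmic
factors. For $\omega<1$ it is $O(\omega^{-1}m^{3/2}\ln^3m)$ outside an
exceptional set of parameters of any prescribed small relative measure. We also
bound the spectrum for a modified preconditioner when $K$ is symmetric negative
definite and varies in time.
\end{abstract}

\section{Introduction}

The Sinc-Nystr\"om method \cite{Stenger,Okayama} discretizes the integral form
of an initial value problem at $m$ points that accumulate at both ends of the
time interval. For analytic solutions its error decays exponentially in
$\sqrt m$, even with algebraic endpoint singularities. The price is an
all-at-once system $\CA\bm Y=\bm b$ in which every time point is coupled to
every other. Liu and Wu \cite{LW} proposed for this system a family of
preconditioners $\CP(\omega)$, $0<\omega\le1$. After an $m\times m$ matrix has
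been diagonalized, with eigenvector matrix $V_\omega$, applying
$\CP(\omega)^{-1}$ reduces to $m$ independent spatial solves. Such a
parallel-in-time (PinT) preconditioner needs two properties: the iteration must
converge quickly, and $\Cond(V_\omega)$ must be moderate, because it amplifies
roundoff.

The main theorems of \cite{LW} concern $\omega<1$ and a constant diagonalizable
coefficient matrix $K$. They place the spectrum of $\CP(\omega)^{-1}\CA$ in
$[1,1/(1-\omega))$ if $K$ has negative eigenvalues, and in an annulus if $K$
has imaginary eigenvalues. For these values of $\omega$ the existence of
$V_\omega$ is assumed and its condition number is not estimated. For $\omega=1$
the bound in \cite{LW} grows exponentially in $\sqrt m$, whereas the
experiments there suggest growth like $m/\omega$. Thus the two properties are
not established together for any $\omega$.

We improve both parts of this theory. The first improvement is
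Theorem~\ref{thm:main}. For $\omega<1$ and any $K$ with spectrum in the closed
left half-plane, diagonalizable or not, the preconditioned eigenvalues lie in
the disc with diameter $[1,1/(1-\omega)]$. For imaginary spectrum the annulus
is replaced by the boundary circle of this disc. If $K$ is dissipative, we also
bound the residuals of right-preconditioned GMRES, which eigenvalues alone do
not control:
\[
 \|\bm r_k\|\le\frac{7m}{1-\varrho}\,\varrho^k\|\bm r_0\|,
 \qquad \varrho=\frac{\omega}{2-\omega}.
\]
With the initial guess $\CP(\omega)^{-1}\bm b$ the prefactor is $1$.

The second improvement, which takes most of the work, concerns the
diagonalization. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
\[
 \frac{c\,m}{\ln^{5/2}m}\le\inf\Cond(V_1)\le C\,m\ln^2m,
\]
where the infimum is over all eigenvector matrices and the upper bound is
achieved by an explicit scaling. Theorem~\ref{thm:omega} gives
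$\Cond(V_\omega)=O(\omega^{-1}m^{3/2}\ln^3m)$, for a suitable scaling and for
all $\omega\in(\varepsilon/2,\varepsilon)\subset(0,1)$ except a prescribed
small fraction. For these parameters both properties hold at once. An example
shows that $V_\omega$ need not exist for every $\omega$. Finally,
Theorem~\ref{thm:time} bounds the spectrum for a modified preconditioner when
$K(t)$ is symmetric negative definite and varies in time.

Diagonalization in time goes back to Maday and R{\o}nquist \cite{MR}; see
\cite{GWZ} for a survey. For time-stepping schemes the counterpart of
$\CP(\omega)$ is the block $\alpha$-circulant preconditioner. Wu, Zhou and Zhou
\cite{WZZ} derived eigenvalue bounds for it from the stability of the
integrator, and the eigenvalue part of Theorem~\ref{thm:main} follows the same
principle. GMRES bounds for sufficiently small $\alpha$ were proved by Lin and
Ng \cite{LN} and, for general block lower triangular Toeplitz systems, by Lin,
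Li and Hon \cite{LLH}. These results do not apply to $\CA$, which is neither
block triangular nor block Toeplitz. As for conditioning, a quadratic bound is
known for a boundary value method \cite{LWWZ}, and the diagonalizability of
modified collocation matrices is studied in \cite{CSF}. The idea that a typical
perturbation has well-conditioned eigenvectors comes from Davies \cite{Davies}
and Banks et al.\ \cite{BKMS}. Colbrook \cite{Colbrook} uses the critical
values and inverse branches associated with a rank-one pencil for deterministic
regularization. Lemma~\ref{lem:kappa} works with the same objects, for a
prescribed direction of perturbation and a real parameter.

Section~2 recalls the method and the preconditioners. Section~3 contains the
results and their proofs. Section~4 applies them to model problems, and
Section~5 lists what remains open.

\section{The Sinc-Nystr\"om method and the all-at-once system}

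\subsection{The Sinc integration matrix}

Let $m=2M+1$ with $M\ge1$, and index vectors by $-M\le j\le M$. As in
\cite{LW}, the step is $h=h_0/\sqrt M$, where $h_0>0$ is fixed by the
regularity of the solution. Throughout, $c$ and $C$ denote positive constants
that depend only on $h_0$. The Sinc points on $(0,T)$ and their weights are
\[
 t_j=\frac{Te^{jh}}{1+e^{jh}},\qquad d_j=\frac{hT}{4\cosh^2(jh/2)},\qquad
 D=\diag(d_j).
\]
The weights are even in $j$, decrease with $|j|$, and satisfy
\begin{equation}\label{eq:weights}
 e^{-h}\le d_{j+1}/d_j\le e^{h},\qquad e^{-|j|h}\le d_j/d_0\le4e^{-|j|h}.
\end{equation}
The Sinc integration matrix is $I^{(-1)}=S+\frac12e_me_m^\T$, where $e_m$ is
the vector of ones and $S=[s_{i-j}]$ is skew-symmetric with
\begin{equation}\label{eq:s}
 s_k=\int_0^k\frac{\sin\pi t}{\pi t}\,dt
 =\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin k\theta}{\theta}\,d\theta
 =:\tfrac12\sgn k+\eta_k .
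\end{equation}
For $k\ge1$ we have $\eta_k=-\int_k^\infty\frac{\sin\pi t}{\pi t}dt$. Inserting
$1/t=\int_0^\infty e^{-rt}dr$ gives
\begin{equation}\label{eq:eta}
 \eta_k=-\eta_{-k}=(-1)^{k+1}\int_0^\infty\frac{e^{-kr}}{r^2+\pi^2}\,dr,
 \qquad |k\eta_k|\le\pi^{-2}.
\end{equation}
We write $\hat y(\theta)=\sum_jy_je^{-\Ii j\theta}$, and all integrals in
$\theta$ are over $(-\pi,\pi)$. Let $H$ be convolution with $\eta$ on
$\ell^2(\IZ)$. Since $\sgn k=\frac1{2\pi}\int\sin k\theta\cot\frac\theta2\,
d\theta$, the symbol of $H$ is $-\Ii(\frac1\theta-\frac12\cot\frac\theta2)$.
The function in parentheses is odd, has nonnegative Taylor coefficients and
equals $1/\pi$ at $\pi$. Hence
\begin{equation}\label{eq:H}
 \Big|\frac1\theta-\frac12\cot\frac\theta2\Big|\le\frac{|\theta|}{\pi^2},
 \qquad \|H\|\le\frac1\pi .
\end{equation}

We call $(x,y)$ a \emph{Sinc pair} if $y_j=0$ for $|j|>M$ and, for some
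constant $\zeta$,
\[
 x_i=\zeta+\sum\nolimits_js_{i-j}y_j\qquad(i\in\IZ).
\]
The entries may be scalars or vectors. We use $|\cdot|$ for the Euclidean norm
of one entry and $\|\cdot\|$ for all other Euclidean and spectral norms. The
\emph{end values} of the pair are $x_\pm=\zeta\pm\frac12\sum_jy_j$. Because $S$
is skew-symmetric,
\begin{equation}\label{eq:energy}
 |x_+|^2-|x_-|^2=2\Re\sum\nolimits_jy_j^*x_j .
\end{equation}
This is the energy identity familiar from algebraically stable Runge--Kutta
methods \cite{BB}. The splitting of $I^{(-1)}$ behind it is also used in
\cite{HX,LW}.

\subsection{The all-at-once system}

For $Y'=KY+g$ with a constant $n\times n$ matrix $K$, the method leads to
$\CA\bm Y=\bm b$. The matrix and the preconditioners of \cite{LW} are
\[
 \CA=I-I^{(-1)}D\otimes K,\qquad \CP(\omega)=I-S(\omega)D\otimes K,\qquad
 S(\omega)=S+\tfrac{1-\omega}{2}e_me_m^\T .
\]
If $S(\omega)D=V_\omega\Sigma V_\omega^{-1}$ with $\Sigma$ diagonal, then
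\[
 \CP(\omega)^{-1}=(V_\omega\otimes I_n)(I-\Sigma\otimes K)^{-1}
 (V_\omega^{-1}\otimes I_n),
\]
and the middle factor is block diagonal. The matrix $S(\omega)D$ is similar to
\[
 J_\omega=D^{1/2}S(\omega)D^{1/2}=J_1+\tfrac{1-\omega}2uu^\T,\qquad
 u=D^{1/2}e_m,
\]
where $J_1$ is skew-symmetric. The entries of $S(\omega)$ have modulus less
than $2$, so $\|J_\omega\|\le\|J_\omega\|_F\le2\tr D$.

\section{The preconditioners: spectrum, convergence and conditioning}

\subsection{Spectrum and GMRES convergence for $0<\omega<1$}

We first bound a dissipative Sinc pair by its left end value. The proof uses
the positive commutator idea \cite{Mourre}, applied to $S$ and $\diag(j)$.

\begin{lemma}\label{lem:end}
If a Sinc pair satisfies $\Re\,y_j^*x_j\le0$ for all $j$, then $|x_+|\le|x_-|$
and $\|y\|\le7\sqrt m\,|x_-|$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:energy}. Put $N_k=ks_k$. Integration by
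parts in \eqref{eq:s} gives
\[
 N_k=\frac{1-\cos k\pi}{\pi^2}
 +\frac1{2\pi}\int\frac{1-\cos k\theta}{\theta^2}\,d\theta .
\]
Let $z$ agree with $y$ except that $z_{-M-1}=x_-$ and $z_{M+1}=-x_+$. Then
$\sum_jz_j=0$, and so
\begin{equation}\label{eq:N}
 \mathcal N:=\sum_{i,j}N_{i-j}z_i^*z_j
 =-\frac{|\hat z(\pi)|^2}{\pi^2}
 -\frac1{2\pi}\int\frac{|\hat z(\theta)|^2}{\theta^2}\,d\theta
 \le-\frac{\|y\|^2+|x_-|^2+|x_+|^2}{\pi^2}.
\end{equation}
On the other hand, separating the two added entries,
\[
 \mathcal N=2\Re\sum_jj\,y_j^*(x_j-\zeta)
 +2\Re\sum_jy_j^*(N_{M+1+j}x_--N_{M+1-j}x_+)-2N_{2M+2}\Re\,x_+^*x_- .
\]
Insert $N_k=|k|/2+k\eta_k$, $\zeta=(x_++x_-)/2$ and $\sum_jy_j=x_+-x_-$. The
terms containing $j\,y_j^*\zeta$ cancel, which leaves
\[
 \mathcal N=2\Re\sum_jj\,y_j^*x_j-(M+1)(|x_-|^2+|x_+|^2)+R,
\]
where $\pi^2|R|\le4\sqrt m\,\|y\|\,|x_-|+2|x_+||x_-|$ by \eqref{eq:eta}. The
numbers $\Re\,y_j^*x_j$ have one sign, so by \eqref{eq:energy} the first term
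has modulus at most $M(|x_-|^2-|x_+|^2)$. Thus
$-\mathcal N\le(m+1)|x_-|^2+|R|$, and \eqref{eq:N} yields
\[
 \|y\|^2\le\pi^2(m+1)|x_-|^2+4\sqrt m\,\|y\|\,|x_-| .
\]
The second claim follows because $\pi^2(m+1)\le14m$ and $2+\sqrt{18}<7$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\omega<1$ and $\varrho=\omega/(2-\omega)$. The following statements hold
for the Sinc weights, and also for any other positive diagonal matrix $D$.
\begin{itemize}
\item[\rm(i)] If $\sigma(K)$ lies in the closed left half-plane, then
$\CP(\omega)$ is nonsingular, at most $n$ eigenvalues of $\CP(\omega)^{-1}\CA$
differ from $1$, and
\[
 \sigma(\CP(\omega)^{-1}\CA)\subset
 \mathbb D_\omega:=\{z\in\IC:\ |1-(1-\varrho)z|\le\varrho\}.
\]
This is the disc with diameter $[1,\frac1{1-\omega}]$. The spectrum lies on its
boundary if $\sigma(K)\subset\Ii\IR$, and in $[1,\frac1{1-\omega})$ if
$\sigma(K)\subset(-\infty,0)$.
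\item[\rm(ii)] If $K$ is dissipative, that is, $K+K^*\preceq0$, then
$\|\CA\CP(\omega)^{-1}-I\|\le7m\varrho/(1-\varrho)$, and the residuals of
right-preconditioned GMRES satisfy
\begin{equation}\label{eq:gmres}
 \|\bm r_k\|\le\frac{7m}{1-\varrho}\,\varrho^k\|\bm r_0\|\qquad(k\ge1).
\end{equation}
For the initial guess $\CP(\omega)^{-1}\bm b$ they satisfy
$\|\bm r_k\|\le\varrho^k\|\bm r_0\|$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with (ii) and allow $K$ to be complex. Suppose that
$\CP(\omega)x=e_m\otimes\xi$, and set $y_j=d_jKx_j$. Then $(x,y)$ is a Sinc
pair with $\zeta=\xi+\frac{1-\omega}2\sum_jy_j$, and Lemma~\ref{lem:end}
applies to it. We have $x_-=\xi-\frac\omega2\sum_jy_j$, or equivalently
\begin{equation}\label{eq:bc}
 x_-+\varrho x_+=(1+\varrho)\xi .
\end{equation}
Consequently
\begin{equation}\label{eq:ybound}
 \|y\|\le7\sqrt m\,|x_-|\le7\sqrt m\,\frac{1+\varrho}{1-\varrho}\,|\xi| .
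\end{equation}
For $\xi=0$ this gives $y=0$ and then $x=0$, so $\CP(\omega)$ is nonsingular.

Write $\CA\CP(\omega)^{-1}=I+\CE\CF$, where
\[
 \CE=e_m\otimes I_n,\qquad
 \CF=-\tfrac\omega2(e_m^\T D\otimes K)\CP(\omega)^{-1}.
\]
With $\Gamma=I_n+\CF\CE$ we have $\CA\CP(\omega)^{-1}\CE=\CE\Gamma$ and
$\Gamma\xi=x_-$. By \eqref{eq:bc},
\[
 (1+\varrho)\big(\xi-(1-\varrho)\Gamma\xi\big)=\varrho(x_++\varrho x_-).
\]
Moreover,
\begin{equation}\label{eq:contr}
 |x_++\varrho x_-|^2-|x_-+\varrho x_+|^2=(1-\varrho^2)(|x_+|^2-|x_-|^2)\le0 .
\end{equation}
Using \eqref{eq:bc} again, we obtain $\|I_n-(1-\varrho)\Gamma\|\le\varrho$.

Next,
\[
 \CF^*\xi=-\tfrac\omega2(D\otimes K^*)
 \big(I-S(\omega)^\T D\otimes K^*\big)^{-1}(e_m\otimes\xi).
\]
Reversing the time indices turns $S(\omega)^\T$ into $S(\omega)$ and $D$ into
another positive diagonal matrix. Since $K^*$ is dissipative,
\eqref{eq:ybound} applies. As $\omega/2=\varrho/(1+\varrho)$, it gives
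$\|\CF\|\le7\sqrt m\,\varrho/(1-\varrho)$. The norm bound follows from
$\|\CE\xi\|=\sqrt m\,|\xi|$.

The GMRES residual is no longer than $p(\CA\CP(\omega)^{-1})\bm r_0$ for any
polynomial $p$ of degree $k$ with $p(0)=1$. For
$p(z)=(1-(1-\varrho)z)^{k-1}(1-z)$ this vector is
$-\CE(I_n-(1-\varrho)\Gamma)^{k-1}\CF\bm r_0$, which proves \eqref{eq:gmres}.
For the initial guess $\CP(\omega)^{-1}\bm b$ we have $\bm r_0=-\CE\CF\bm b$,
and we take $p(z)=(1-(1-\varrho)z)^k$.

For (i), a Schur decomposition of $K$ makes $\CA$ and $\CP(\omega)$
simultaneously block triangular. It therefore suffices to treat a scalar $K$
with $\Re K\le0$. The eigenvalues are then $1$, repeated $m-1$ times, and
$\Gamma\in\mathbb D_\omega$. If $K$ is imaginary, \eqref{eq:energy} gives
equality in \eqref{eq:contr}, so $\Gamma\in\partial\mathbb D_\omega$. If $K<0$,
then $\Gamma$ is real and \eqref{eq:contr} is strict for $\xi\ne0$.
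\end{proof}

\begin{remark}\label{rem:main}
The circle $\partial\mathbb D_\omega$ can be written as
$|z-(1+\varrho)|=\varrho|z|$, so it lies in the annulus
$\varrho\le|z-(1+\varrho)|\le\varrho/(1-\omega)$ of \cite[Theorem~3.5]{LW}. No
smaller closed set can replace $\mathbb D_\omega$. Indeed, for scalar $K$ the
nonconstant rational map $K\mapsto\Gamma$ sends the left half-plane into the
disc and boundary to boundary, so it is onto the open disc. By a change of
basis, part (ii) also holds when $K$ is dissipative in some other inner product
on $\IC^n$, provided that all norms are taken in that inner product.
\end{remark}

Lemma~\ref{lem:end} has one more consequence that we shall need:
\begin{equation}\label{eq:cyclic}
 \text{no eigenvector of $J_1$ is orthogonal to $u$.}
\end{equation}
Indeed, let $J_1w=\lambda w$ and $u^\T w=0$. Then $y=D^{1/2}w$ and
$x=Sy=\lambda D^{-1}y$ form a Sinc pair with $\Re\,\bar y_jx_j=0$ and $x_-=0$,
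so $w=0$. In particular, the eigenvalues of $J_1$ are simple.

\subsection{The diagonalization for $\omega=1$}

If $W$ is a unitary eigenvector matrix of $J_1$, then $D^{-1/2}W$ diagonalizes
$SD$ and has condition number $\cosh(Mh/2)$. This is the bound of
\cite[Lemma~3.1]{LW}. To improve it, we show that on eigenvectors whose
eigenvalues have size $\ell$, the matrices $D^{\pm1/2}$ are bounded by
$\ell^{\pm1/2}$ up to factors polynomial in $m$. The following lemma is the key
estimate.

\begin{lemma}\label{lem:loc}
Let $(x,y)$ be a scalar Sinc pair, let $d_M\le\ell\le4\tr D$, and put
\[
 E=\sum_{|j|\le M}\Big(\frac{d_j}{\ell}|x_j|^2+\frac{\ell}{d_j}|y_j|^2\Big).
\]
Then $\|y\|+|x_-|+\max_{|j|\le M}|x_j|\le C\sqrt E\,\ln m$.
\end{lemma}

\begin{proof}
Let $\Omega=\{j:|j|\le M,\ d_j>\ell\}$. This is an interval, possibly empty,
that does not contain $\pm M$. By \eqref{eq:weights},
\begin{equation}\label{eq:split}
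 \sum_{j\notin\Omega}|y_j|^2\le E,\qquad
 \sum_{j\in\Omega}\big(|x_{j-1}|^2+|x_j|^2+|x_{j+1}|^2\big)\le CE .
\end{equation}

\emph{Step 1: frequencies away from $\pm\pi$.}
By \eqref{eq:s}, the map from $y$ to the sequence $\frac12(x_{j+1}-x_{j-1})$
has the symbol $\sin\theta/\theta\in[0,1]$. Hence
\[
 Q:=\frac1{2\pi}\int\frac{\sin\theta}{\theta}|\hat y|^2d\theta
 =\frac12\sum_{|j|\le M}\bar y_j(x_{j+1}-x_{j-1}),
\]
and $\frac12|x_{j+1}-x_{j-1}|\le\sqrt Q$ for every $j$ by the Cauchy--Schwarz
inequality. The terms with $|j|<M$ contribute at most $CE$ to the sum, because
neighbouring weights are comparable. The two other terms contribute at most
$2\sqrt{EQ}$. Thus $Q\le CE$. Since $\pi^2-\theta^2\le C\sin\theta/\theta$,
\begin{equation}\label{eq:Q}
 Q':=\frac1{2\pi}\int(\pi^2-\theta^2)|\hat y|^2d\theta\le CE .
\end{equation}

\emph{Step 2: the Sinc derivative on $\Omega$.}
Let $(\partial y)_i=\sum_{j\ne i}(-1)^{i-j}y_j/(i-j)$ for $i\in\IZ$. This
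operator has the symbol $\Ii\theta$, so
\begin{equation}\label{eq:parseval}
 \pi^2\|y\|^2=\|\partial y\|^2+Q' .
\end{equation}
The map from $y$ to $(\partial y)_j-\frac{\pi^2}4(x_{j+1}-2x_j+x_{j-1})$ has
the symbol $\Ii\big(\theta-\pi^2(1-\cos\theta)/(2\theta)\big)$. This function
is smooth on $[-\pi,\pi]$ and vanishes at $\pm\pi$, so its squared modulus is
at most $C(\pi^2-\theta^2)$. By \eqref{eq:split} and \eqref{eq:Q} we get
$\sum_{j\in\Omega}|(\partial y)_j|^2\le CE$. Let $z$ equal $y$ on $\Omega$ and
vanish elsewhere. Then
\begin{equation}\label{eq:inside}
 \|\partial(y-z)\|\le\pi\sqrt E,\qquad
 \sum_{j\in\Omega}|(\partial z)_j|^2\le CE .
\end{equation}

\emph{Step 3: the Sinc derivative outside $\Omega$.}
Put $v_j=(-1)^jy_j$. For $i\notin\Omega$, expand
$|(\partial z)_i|^2=|\sum_{j\in\Omega}v_j/(i-j)|^2$ and use
\[
 \frac1{(i-j)(i-k)}=\frac1{j-k}\Big(\frac1{i-j}-\frac1{i-k}\Big)\qquad(j\ne k).
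\]
The result is a discrete form of Cotlar's identity for the Hilbert transform
\cite{Cotlar}:
\begin{equation}\label{eq:cotlar}
 |(\partial z)_i|^2=\sum_{j\in\Omega}\frac{|v_j|^2}{(i-j)^2}
 +2\Re\sum_{j\in\Omega}\frac{\bar y_j(\partial z)_j}{i-j}.
\end{equation}
We sum this over $i\notin\Omega$ with $|i|\le N$ and let $N\to\infty$. From
$\sum_{k\ne0}k^{-2}(2-2(-1)^k\cos k\theta)=\pi^2-\theta^2$ and Parseval's
identity,
\[
 \sum_{i,j\in\IZ,\ i\ne j}\frac{|v_i-v_j|^2}{(i-j)^2}=Q'.
\]
As $|v_j|^2\le2|v_i-v_j|^2+2|v_i|^2$, the first terms in \eqref{eq:cotlar} sum
to at most $2Q'+\frac{2\pi^2}3E\le CE$. For $j\in\Omega$, the sum of $1/(i-j)$
over $i\notin\Omega$ tends to $-\sum_{i\in\Omega\setminus\{j\}}1/(i-j)$, whose
modulus is at most $1+\ln m$. By \eqref{eq:inside}, the second terms therefore
sum to at most $C\|y\|\sqrt E\ln m$. Combining this with
\eqref{eq:Q}--\eqref{eq:inside} gives $\|y\|^2\le CE+C\|y\|\sqrt E\ln m$.
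Hence $\|y\|\le C\sqrt E\ln m$.

\emph{Step 4: the values of $x$.}
Let $p_j=x_-+\sum_{i\le j}y_i$, so that $p_{-M-1}=x_-$. By \eqref{eq:s},
\begin{equation}\label{eq:p}
 x_j=p_j-\tfrac12y_j+(Hy)_j,\qquad
 |p_j|^2-|p_{j-1}|^2=2\Re\,\bar y_j\big(x_j-(Hy)_j\big).
\end{equation}
Thus $|x_j-p_j|\le\|y\|$, and the total variation of $|p_j|^2$ is at most
$E+\|y\|^2$. At least one index $j$ satisfies $|x_j|^2\le E\ell/\tr D\le4E$. It
follows that every $|p_j|$ and every $|x_j|$ is at most $C(\sqrt E+\|y\|)$.
\end{proof}

Let $0<\omega\le1$ and $w\in\IC^m$. Apply the lemma to $y=\ell^{-1/2}D^{1/2}w$,
with $x=S(\omega)y$ or $x=-S(\omega)^\T y$. For $G\in\{J_\omega,J_\omega^\T\}$
and $d_M\le\ell\le4\tr D$ we obtain
\begin{equation}\label{eq:key}
 \|D^{1/2}w\|+m^{-1/2}\|D^{-1/2}Gw\|
 \le C\ell^{1/2}\big(\|w\|+\ell^{-1}\|Gw\|\big)\ln m .
\end{equation}

In the rest of this subsection, $w_1,\dots,w_m$ are orthonormal eigenvectors of
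$J_1$, with eigenvalues $\lambda_1,\dots,\lambda_m$.

\begin{theorem}\label{thm:upper}
Let $\ell_k$ be the smallest of the numbers $d_M,2d_M,4d_M,\dots$ that is at
least $|\lambda_k|$. The matrix $V_1$ with columns $\ell_k^{1/2}D^{-1/2}w_k$
diagonalizes $SD$, and $\Cond(V_1)\le Cm\ln^2m$.
\end{theorem}

\begin{proof}
We have $\ell_k\le4\tr D\le4me^{Mh}d_M$, so the $\ell_k$ take at most
$C\sqrt m$ distinct values. Fix one such value $\ell$, and let $W_\ell$ have as
columns the $w_k$ with $\ell_k=\ell$. The corresponding column block of $V_1$
is $\ell^{1/2}D^{-1/2}W_\ell$, and the corresponding row block of $V_1^{-1}$ is
$\ell^{-1/2}W_\ell^*D^{1/2}$.

Let $w$ lie in the range of $W_\ell$. Then $\|J_1w\|\le\ell\|w\|$, so by
\eqref{eq:key} the row block has norm at most $C\ln m$. If $\ell=d_M$, the
column block has norm at most $1$. If $\ell>d_M$, then $w=J_1w'$ with
$\|w'\|\le2\|w\|/\ell$, and \eqref{eq:key} applied to $w'$ bounds the column
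block by $C\sqrt m\ln m$. Adding the squared norms of the blocks gives
$\|V_1\|^2\le Cm^{3/2}\ln^2m$ and $\|V_1^{-1}\|^2\le Cm^{1/2}\ln^2m$.
\end{proof}

For the lower bound we use the function
\[
 \chi(t)=u^\T(tI+J_1)^{-1}u=\sum_k\frac{t\,|u^\T w_k|^2}{t^2+|\lambda_k|^2}
 \qquad(t>0).
\]

\begin{lemma}\label{lem:chi}
For $d_M\le t\le4\tr D$ we have $c/\ln^2m\le\chi(t)\le C\ln^2m$.
\end{lemma}

\begin{proof}
Let $w=(tI+J_1)^{-1}u$, so that $\chi(t)=t\|w\|^2$. Then $y=-D^{1/2}w$ and
$x=tD^{-1/2}w=e_m+Sy$ form a Sinc pair with $x_-=1+\chi(t)/2$. For $\ell=t$ it
has $E=2\chi(t)$. Lemma~\ref{lem:loc} gives $(1+\chi(t)/2)^2\le C\chi(t)\ln^2m$,
which implies both bounds.
\end{proof}

\begin{remark}
This also sharpens the inclusion $\sigma(\CP(1)^{-1}\CA)\subset[1,\infty)$ of
\cite[Theorem~3.3]{LW}. An eigenvalue $-\mu<0$ of $K$ contributes the non-unit
eigenvalue $1+\frac12\chi(1/\mu)$, and $t\chi(t)$ increases to $\tr D$. So if
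$\sigma(K)\subset[-\mu_{\max},0)$, the preconditioned spectrum lies in
$[1,\ C\max\{1,d_M\mu_{\max}\}\ln^2m]$.
\end{remark}

\begin{theorem}\label{thm:lower}
Every eigenvector matrix $V$ of $SD$ satisfies $\Cond(V)\ge cm/\ln^{5/2}m$.
\end{theorem}

\begin{proof}
Since $\Cond(V)\ge1$, we may assume that $m$ is large. Let
$\ell_*=d_0e^{-Mh/4}\ge d_M$ and $\mathcal K=\{k:\ell_*\le|\lambda_k|\le d_0\}$.
For $k\in\mathcal K$ consider the Sinc pair
\[
 y^k=|\lambda_k|^{-1/2}D^{1/2}w_k,\qquad x^k=Sy^k=\lambda_kD^{-1}y^k,
\]
and put $\beta_k=|x^k_-|=\frac12|\lambda_k|^{-1/2}|u^\T w_k|$. Then
$|(y^k)^*x^k|=1$, and $\|y^k\|\le C\ln m$ by \eqref{eq:key}. The eigenvalues
are simple, so $V$ has a column $\gamma_kx^k$ with $\gamma_k\ne0$. The
corresponding row of $V^{-1}$ is $(y^k)^*/\gamma_k$, up to a factor of modulus
one. For every vector $f$ and matrix $B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
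 \sum_{k\in\mathcal K}|f^\T x^k|\,\|By^k\|
 \le\|f^\T V\|\,\|B(V^{-1})^*\|_F\le\|f\|\,\|B\|_F\Cond(V).
\end{equation}
We bound $\sum\beta_k^2$ from below, and then choose $f$ and $B$ so that both
factors on the left are bounded below in terms of $\beta_k$.

\emph{Step 1: the sum of the $\beta_k^2$.}
By Lemma~\ref{lem:chi}, $\int_{\ell_*}^{d_0}\chi(t)\,dt/t\ge c\sqrt m/\ln^2m$.
Integrate the sum defining $\chi$ term by term. An index $k\in\mathcal K$
contributes at most $\pi|u^\T w_k|^2/(2|\lambda_k|)=2\pi\beta_k^2$. The indices
with $|\lambda_k|<\ell_*$ together contribute at most
$\sum|u^\T w_k|^2/\ell_*\le2\chi(\ell_*)$. Those with $|\lambda_k|>d_0$
contribute at most $\sum d_0|u^\T w_k|^2/|\lambda_k|^2\le2\chi(d_0)$. The last
two quantities are at most $C\ln^2m$. Hence, for large $m$,
\begin{equation}\label{eq:mass}
 \sum_{k\in\mathcal K}\beta_k^2\ge c\sqrt m/\ln^2m .
\end{equation}

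\emph{Step 2: the vector $f$.}
Let $f$ be the indicator of $Z=\{j:-M\le j\le-M/2\}$, so that
$M/2\le|Z|\le m$. For $j\in Z$, \eqref{eq:p} and \eqref{eq:weights} give
\[
 |x^k_j-x^k_--(Hy^k)_j|\le\sum_{i\in Z}|y^k_i|
 \le\Big(\sum_{i\in Z}\frac{d_i}{\ell_*}\Big)^{1/2}
 \le2\sqrt m\,e^{-Mh/8}\le\frac Cm .
\]
Also $|\hat f(\theta)|\le\pi/|\theta|$, so $\|H^*f\|\le1/\pi$ by \eqref{eq:H}.
Summing over $Z$, we obtain
\begin{equation}\label{eq:f}
 |f^\T x^k|\ge|Z|\beta_k-C\ln m .
\end{equation}

\emph{Step 3: the matrix $B$.}
Write $(x,y)$ for $(x^k,y^k)$. Here $\Re\,\bar y_jx_j=0$ for all $j$. Sum the
second identity in \eqref{eq:p} over $j\le0$. Since $\eta$ is odd,
\[
 \beta_k^2=|p_0|^2+2\Re\sum_{j\le0<i}\bar y_j\eta_{j-i}y_i .
\]
We have $p_0=x_0+\frac12y_0-(Hy)_0$ and $|x_0|=|\lambda_k||y_0|/d_0\le|y_0|$.
Inserting \eqref{eq:eta}, we find
\[
 \beta_k^2\le\tfrac92|y_0|^2+2|(Hy)_0|^2
 +\frac1{\pi^2}\int_0^\infty\big(|A_-(r)|^2+|A_+(r)|^2\big)\,dr,
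\]
where $A_-(r)$ and $A_+(r)$ are the sums of $(-1)^je^{-|j-1/2|r}y_j$ over
$j\le0$ and over $j\ge1$. The right side is a positive semidefinite Hermitian
form in $y\in\IC^m$ that does not depend on $k$. Write it as $\|By\|^2$. Then
$\|By^k\|\ge\beta_k$, and the trace of the form is
\[
 \|B\|_F^2\le C+\frac1{\pi^2}\sum_{|j|\le M}\frac1{|2j-1|}\le C\ln m .
\]

By \eqref{eq:f} and \eqref{eq:mass}, the left side of \eqref{eq:test} is now at
least
\[
 \sum_{k\in\mathcal K}\beta_k\big(|Z|\beta_k-C\ln m\big)
 \ge\frac{|Z|}2\sum_{k\in\mathcal K}\beta_k^2-\frac{Cm\ln^2m}{|Z|}
 \ge\frac{c\,m^{3/2}}{\ln^2m}
\]
for large $m$. The right side is at most $C\sqrt{m\ln m}\,\Cond(V)$.
\end{proof}

\subsection{The diagonalization for $0<\omega<1$}

For $\omega<1$ the matrix $J_\omega$ is not normal. If $\lambda_k$ is a simple
eigenvalue, with $J_\omega w=\lambda_kw$ and
$J_\omega^\T\tilde w=\lambda_k\tilde w$, its condition number is
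$\kappa_k=\|w\|\,\|\tilde w\|/|\tilde w^\T w|$.

\begin{lemma}\label{lem:kappa}
Let $\mathcal I\subset(0,1)$ be an interval of length $L>0$, and let
$0<\delta<1$. For all $\omega\in\mathcal I$ outside a set of measure at most
$\delta L$, the eigenvalues of $J_\omega$ are simple and
\[
 \sum_{k=1}^m\kappa_k\le\frac{17\,m\ln(3m/\delta)}{\delta L}.
\]
This holds for any positive diagonal matrix $D$.
\end{lemma}

\begin{proof}
Put $\tau=1-\omega$, and let $\IC_+$ be the open right half-plane. By
\eqref{eq:cyclic},
\[
 \varphi(\lambda):=\tfrac12u^\T(\lambda I-J_1)^{-1}u
 =\sum_{j=1}^m\frac{a_j}{\lambda-\Ii\nu_j}
\]
with $a_j>0$ and distinct real $\nu_j$. Hence $F=1/\varphi$ is rational of
degree $m$, and it maps each of $\IC_+$, $-\IC_+$ and $\Ii\IR\cup\{\infty\}$
into itself. It has $2m-2$ critical points, counted with multiplicity. Since
$F(-\bar\lambda)=-\overline{F(\lambda)}$, at most $m-1$ of them lie in $\IC_+$.
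Let $v_1,\dots,v_q$, $q<m$, be the values of $F$ at these points, repeated
according to multiplicity, and assume that $\tau$ is not among them.

We have $\det(\lambda I-J_\omega)=(1-\tau\varphi(\lambda))\det(\lambda I-J_1)$.
So the eigenvalues of $J_\omega$ are the $m$ distinct solutions
$\lambda_k\in\IC_+$ of $F(\lambda)=\tau$. As eigenvectors we may take
$w=(\lambda_kI-J_1)^{-1}u$ and $\tilde w^\T=u^\T(\lambda_kI-J_1)^{-1}$. Because
$J_1$ is normal,
\[
 \|w\|^2=\|\tilde w\|^2=\sum_j\frac{2a_j}{|\lambda_k-\Ii\nu_j|^2}
 =\frac{2\Re\varphi(\lambda_k)}{\Re\lambda_k},\qquad
 \tilde w^\T w=-2\varphi'(\lambda_k).
\]
Therefore $\kappa_k=\tau/(|F'(\lambda_k)|\,\Re\lambda_k)$.

Let $g_k$ be the local inverse of $F$ with $g_k(\tau)=\lambda_k$. Let $r_k$ be
the largest radius not exceeding $\tau$ such that $g_k$ is analytic in
$|z-\tau|<r_k$. In this disc $F(g_k(z))=z\in\IC_+$, so $\Re g_k>0$. The
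Schwarz--Pick lemma gives $r_k|g_k'(\tau)|\le2\Re\lambda_k$, that is,
\[
 \kappa_k\le2\tau/r_k .
\]

If $r_k<\tau$, then $g_k$ has a singular point $v\in\IC_+$ with
$|v-\tau|=r_k$. Let $z$ tend to $v$ along the segment from $\tau$. The cluster
set of $g_k(z)$ on the Riemann sphere is a connected subset of the finite set
$F^{-1}(v)$, so $g_k(z)$ tends to a point $\lambda_*\in\IC_+$. This point is
critical, since otherwise $g_k$ would continue analytically across $v$. Two
branches that agree at a point of the segment agree near it, because $F'\ne0$
at their common value, and so they coincide. If $\lambda_*$ has multiplicity
$\nu$, then $F$ is $(\nu+1)$-to-one near $\lambda_*$. Hence $\lambda_*$ arises
in this way from at most $\nu+1\le2\nu$ indices $k$. We conclude that
\begin{equation}\label{eq:sumkappa}
 \sum_k\kappa_k\le2m+4\sum_{i=1}^q\frac1{|\tau-v_i|}.
\end{equation}

Now $\tau$ ranges over an interval of length $L$. Remove the points within
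distance $\epsilon=\delta L/(4m)$ of some $\Re v_i$. They have measure at most
$\delta L/2$. Over the remaining set, the integral of each $|\tau-v_i|^{-1}$ is
at most $2\int_\epsilon^{\epsilon+L/2}dr/r\le2\ln(3m/\delta)$. By Markov's
inequality, the last sum in \eqref{eq:sumkappa} is at most
$4m\ln(3m/\delta)/(\delta L)$ outside a further set of measure at most
$\delta L/2$. The claim follows since $\ln(3m/\delta)>2$.
\end{proof}

\begin{theorem}\label{thm:omega}
Let $\mathcal I\subset(0,1)$ be an interval of length $L>0$, and let
$0<\delta<1$. For each $m$ and all $\omega\in\mathcal I$ outside a set of
measure at most $\delta L$, the matrix $S(\omega)D$ is diagonalizable and has
an eigenvector matrix with
\[
 \Cond(V_\omega)\le\frac{C}{\delta L}\,m^{3/2}\ln^2m\,\ln\frac{3m}{\delta}.
\]
The exceptional set may depend on $m$, but not on $K$.
\end{theorem}

\begin{proof}
Take $\omega$ as in Lemma~\ref{lem:kappa}. Let $w$ and $\tilde w$ be unit
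eigenvectors of $J_\omega$ and $J_\omega^\T$ for $\lambda_k$, and let
$\ell=\max\{|\lambda_k|,d_M\}$. Then
\[
 \|D^{1/2}\tilde w\|\le C\ell^{1/2}\ln m,\qquad
 \|D^{-1/2}w\|\le C\ell^{-1/2}\sqrt m\,\ln m .
\]
The first bound follows from \eqref{eq:key}. The second follows from
\eqref{eq:key} if $\ell=|\lambda_k|$ and is trivial if $\ell=d_M$. The $k$th
column of $V_\omega$ is $\gamma_kD^{-1/2}w$, and the $k$th row of
$V_\omega^{-1}$ is $\tilde w^\T D^{1/2}/(\gamma_k\tilde w^\T w)$. The product
of their norms is at most $C\kappa_k\sqrt m\ln^2m$. Choose $\gamma_k$ so that
the two norms are equal. Then
\[
 \Cond(V_\omega)\le\|V_\omega\|_F\|V_\omega^{-1}\|_F
 \le C\sqrt m\,\ln^2m\sum\nolimits_k\kappa_k,
\]
and Lemma~\ref{lem:kappa} completes the proof.
\end{proof}

Taking $\delta=1/2$ and using Theorem~\ref{thm:main}, we obtain both properties
required of the preconditioner.

\begin{corollary}\label{cor:both}
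For each $m$ and $0<\varepsilon\le1$, at least half, in measure, of the
parameters $\omega\in(\varepsilon/2,\varepsilon)$ admit an eigenvector matrix
with $\Cond(V_\omega)\le C\varepsilon^{-1}m^{3/2}\ln^3m$. For each of them and
every dissipative $K$, right-preconditioned GMRES started from
$\CP(\omega)^{-1}\bm b$ satisfies $\|\bm r_k\|\le\varepsilon^k\|\bm r_0\|$.
\end{corollary}

\begin{remark}
In general some parameters must be excluded. Let $M=1$, $\tau=1-\omega$ and
$\epsilon=\cosh^{-2}(h_0/2)$. The characteristic polynomial of $S(\omega)D/d_0$
is
\[
 \lambda^3-\tfrac\tau2(1+2\epsilon)\lambda^2
 +(2\epsilon s_1^2+\epsilon^2s_2^2)\lambda-\tfrac\tau2\epsilon^2(2s_1-s_2)^2 .
\]
At $\tau=0$ it has two nonreal roots. At $\tau=\frac12$, as $\epsilon\to0$, one
root tends to $\frac14$, and the other two, divided by $\epsilon$, tend to the
roots of $z^2-8s_1^2z+(2s_1-s_2)^2$. These are real and distinct, because
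$4s_1^2>1>|2s_1-s_2|$ by \eqref{eq:eta}. For large $h_0$ the discriminant
therefore vanishes at some $\tau\in(0,\frac12)$. An eigenspace of $J_\omega$ of
dimension two or more would contain a nonzero vector orthogonal to $u$,
contradicting \eqref{eq:cyclic}. So $S(\omega)D$ is not diagonalizable at this
parameter.
\end{remark}

\subsection{The time-varying case}

For a time-varying coefficient let $K_j=K(t_j)$ and
$\BK=\operatorname{blockdiag}(K_j)$, so that $\CA=I-(I^{(-1)}D\otimes I_n)\BK$.
In \cite{LW}, $\BK$ is approximated by
$\widehat\BK=\widehat D\otimes\overline K$ with $\widehat D$ diagonal, which
gives $\widehat\CP(\omega)=I-S(\omega)D\widehat D\otimes\overline K$. No
spectral bound is proved there. We consider the modification
\[
 \widetilde\CP(\omega)=\widehat\CP(\omega)\,\widehat\BK^{-1}\BK .
\]
It costs one additional solve with each $K_j$, and these solves are
independent. The extra factor makes a standard spectral equivalence argument
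available, without any commutativity assumption.

\begin{theorem}\label{thm:time}
Let $0<\omega<1$. Let $\overline K$ and all $K_j$ be symmetric negative
definite, and suppose that, for some $0<\gamma_1\le1\le\gamma_2$,
\[
 \gamma_1(-K_j)\preceq-\widehat D_j\overline K\preceq\gamma_2(-K_j)
 \qquad(|j|\le M).
\]
Then $\widetilde\CP(\omega)$ is nonsingular, and
$\sigma(\widetilde\CP(\omega)^{-1}\CA)$ lies in the union of the closed discs
with diameters $[\gamma_1,1]$ and $[1,\max\{\gamma_2,\frac1{1-\omega}\}]$.
\end{theorem}

\begin{proof}
The matrices $\mathbb L=-(D\otimes I_n)\BK$ and
$\widehat{\mathbb L}=-(D\otimes I_n)\widehat\BK$ are symmetric positive
definite, with $\gamma_1\widehat{\mathbb L}^{-1}\preceq\mathbb L^{-1}
\preceq\gamma_2\widehat{\mathbb L}^{-1}$. Moreover,
\[
 \CA=(\mathbb L^{-1}+I^{(-1)}\otimes I_n)\mathbb L,\qquad
 \widetilde\CP(\omega)=(\widehat{\mathbb L}^{-1}+S(\omega)\otimes I_n)\mathbb L .
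\]
The two matrices in parentheses have the same skew-symmetric part. Their
symmetric parts, $\mathbb L^{-1}+\frac12\CE\CE^\T$ and
$\widehat{\mathbb L}^{-1}+\frac{1-\omega}2\CE\CE^\T$, are positive definite, so
both are nonsingular. Taking quadratic forms at an eigenvector of their pencil
gives $\lambda=(a+\Ii s)/(b+\Ii s)$, with $s$ real, $b>0$ and
$\gamma_1\le a/b\le\max\{\gamma_2,\frac1{1-\omega}\}$. Such a $\lambda$ lies on
the circle whose diameter joins $1$ and $a/b$.
\end{proof}

\section{Examples}

We report no new computations, but evaluate \eqref{eq:gmres} for the parameters
of the experiments in \cite{LW}: $\omega=0.01$, $m\le257$ and tolerance
$10^{-10}$. Then $\varrho=1/199$ and $\|\bm r_6\|<3\cdot10^{-11}\|\bm r_0\|$.
In exact arithmetic, six iterations thus suffice for every dissipative $K$ and
every right-hand side.

\subsection*{Example 1: the heat equation}
The discrete Laplacian $K=\Delta_{h_x}$ is dissipative, so the bound of six
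iterations holds on every spatial mesh. Three iterations are reported in
\cite{LW}. The bound also covers $K(t)=\kappa(t)\Delta_{h_x}$ with $\kappa>0$
and the preconditioner $\widehat\CP(\omega)$, because here $\widehat\BK=\BK$
and the factors $\kappa(t_j)$ can be absorbed into $D$.

\subsection*{Example 2: the wave equation}
The matrix
$K=\left[\begin{smallmatrix}0&I\\ \Delta_{h_x}&0\end{smallmatrix}\right]$ is
skew-adjoint in the energy inner product. The preconditioned eigenvalues lie on
$\partial\mathbb D_\omega$, and by Remark~\ref{rem:main} six iterations suffice
for GMRES in that inner product. Five iterations of Euclidean GMRES are
reported in \cite{LW}.

\subsection*{Example 3: the transport equation}
The first-order upwind scheme with constant speed and an inflow boundary
condition gives a dissipative $K$ that is similar to a single Jordan block. The
theorems of \cite{LW} exclude this case, whereas Theorem~\ref{thm:main} again
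gives six iterations.

\section{Conclusion}

For constant dissipative coefficients and most $\omega\in(0,1)$, the
preconditioner of Liu and Wu has both a mesh-independent GMRES convergence
factor and a polynomially conditioned diagonalization. For $\omega=1$ the
optimal condition number grows linearly in $m$, up to logarithmic factors.

Several questions remain open. For $\omega<1$ our bound exceeds the growth
$m/\omega$ suggested by the experiments in \cite{LW} by a factor
$\sqrt m\ln^3m$. It also does not certify a particular value such as
$\omega=0.01$, although a candidate can be checked by one $m\times m$
eigenvalue computation that does not involve $K$. For general time-varying
coefficients we have only an eigenvalue bound, in the symmetric definite case
and for a modified preconditioner.

\end{document}
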